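# Exact Invariant Causal Prediction under Arbitrary Gaussian Autocorrelation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to infer the causal predictors of a response from one time series of length $n$ when neither the times of the interventions nor the serial dependence of the noise are known. The noise is assumed stationary and Gaussian, with no condition on its spectrum. For linear regression with an exogenous design, we construct a randomization test whose null rejection probability is exactly $\alpha$ for every test statistic, sample size and spectrum. Inverting it gives exact confidence sets that need no exogeneity, and so allow lagged responses, feedback and stationary Gaussian confounders.

For short-memory Gaussian regimes of length proportional to $n$, and $e^{-cn^{1/4}}\le\alpha\le1/8$, the test detects variance changes of order $\sqrt{\log(1/\alpha)/n}$ and mean changes of order $\log(1/\alpha)/\sqrt n$. Both orders are optimal. Under explicit spectral conditions, nothing is lost asymptotically against changes of regression coefficients in white noise, or at the detection boundary for short interventions away from the ends of the series. If all non-Gaussian moving averages are admitted as noise, no test of small level detects changes at unknown times reliably.

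## 1 Introduction

Many systems of scientific interest are observed only once, along a single path in time. Such a path often contains interventions that nobody planned or recorded. These carry causal information, because the equation linking a response to its causes survives interventions on other variables. Invariant causal prediction (Peters et al., 2016) turns this observation into a set $\hat S$ that contains only causal predictors with probability at least $1-\alpha$.

Pfister et al. (2019) showed that time order can replace knowledge of the intervention regimes. They fit one regression to the whole series and look for time structure in its residuals. Following Shah and Bühlmann (2018), they calibrate an arbitrary test statistic by simulating independent Gaussian noise.

This calibration depends on the independence of the noise. Autocorrelation also produces time structure in residuals, and it can imitate a change of regime. Pfister et al. address this by adding lags to the regression, which leaves two difficulties. First, hidden variables or measurement errors typically make the required lag order infinite. Second, the proof of their Proposition 6.1 treats the noise vector as independent of a design matrix that contains past responses, which it is not.

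We show that exact calibration is possible without any model for the serial dependence. The idea is visible in a small case. If $\epsilon$ is stationary and Gaussian, then $\epsilon_t+\rho\epsilon_{t-2}$ and $\rho\epsilon_t+\epsilon_{t-2}$ define processes with the same law, whatever the spectrum of $\epsilon$. We use exponentially many filters with this property and apply one of them, chosen at random, to the residuals. Under invariance, the output contains no information about which filter was used. An intervention leaves a trace from which the filter can be recognized, even if the time of the intervention is unknown.

### 1.1 Contribution and relation to other work

Our main result is Theorem 3.1. It gives a test with exact level, for every statistic, in a regression with exogenous design, unknown coefficients and Gaussian noise of arbitrary Toeplitz covariance. Corollary 3.2 removes exogeneity by test inversion.

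We then determine what this generality costs. Theorem 4.1 bounds the attainable significance for every signal that vanishes near the ends of the series, with upper and lower bounds that differ by at most a logarithmic factor. Theorem 4.2 and Corollary 4.3 give matching rates, in both $n$ and $\alpha$, for a change between two long short-memory Gaussian regimes. Theorems 4.4 and 4.5 identify alternatives for which there is no asymptotic cost. Corollary 6.1 recovers the instantaneous causes in a stable, possibly cyclic and confounded autoregression from one intervention on all predictors.

The closest method is phase randomization (Theiler et al., 1992), which Borgnat et al. (2010) use to test stationarity. It is exact for circular processes (Chan, 1997), but its level can be inaccurate for ordinary stationary ones (Mammen et al., 2009). The shift test of Harris (2020) is valid for every stationary process. By Proposition 2.1, no test with that property can reliably find a change in one series at an unknown time.

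Standard autocorrelation robust tests can have size one for every critical value (Pötscher and Preinerstorfer, 2019). Recent tests for change points (Heinrichs and Mies, 2026) and for conditional independence in time series (Shi and Shah, 2026) are justified asymptotically. We know of no earlier test that has exact level under all stationary Gaussian laws and detects changes at unknown times at the optimal rate.

Several ingredients are borrowed. The filters were designed as radar pulses by Huffman (1962). Moving once away from the data before resampling is the device of Besag and Clifford (1989). Lei and Bickel (2021) and Wen et al. (2025) eliminate transformed copies of a design under exchangeable errors. Test inversion goes back to Anderson and Rubin (1949), and Dufour and Kiviet (1996) use it for structural change. Identification through changing variances follows Rigobon (2003) and Rothenhäusler et al. (2015).

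Section 2 sets out the model, Section 3 the tests and Section 4 their power. Section 5 comments on computation and Section 6 treats instantaneous effects. Proofs are in the appendices.

## 2 Invariant causal prediction

We observe a response $Y_t\in\mathbb R$ and predictors $X_t\in\mathbb R^{1\times d}$ for $t=1-p,\dots,n$. Put
$$V_t=(Y_t,X_t,Y_{t-1},X_{t-1},\dots,Y_{t-p},X_{t-p})^\top .$$
A random vector is called *stationary Gaussian* if it is Gaussian with constant mean and a Toeplitz covariance matrix, which may be singular.

### 2.1 Structural invariance

A parameter $\theta$ in a known set $\Theta$ consists of instantaneous coefficients $\beta\in\mathbb R^d$ and lag coefficients $b_1,\dots,b_p$. Its residuals are
$$R_t(\theta)=Y_t-X_t\beta-\sum_{k=1}^p(Y_{t-k},X_{t-k})b_k=(1,-\theta^\top)V_t .$$

**Assumption 1 (stationary invariance).** For some $\theta^*\in\Theta$, the vector $\mathbf R(\theta^*)=(R_t(\theta^*))_{t=1}^n$ is stationary Gaussian.

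We write $S^*$ for the support of $\beta^*$. The law of the predictors and their dependence on the noise are unrestricted.

### 2.2 Invariant prediction and coverage

Given p-values $\hat p(\theta)$ for the hypothesis that $\mathbf R(\theta)$ is stationary Gaussian, define
$$\hat C=\{\theta\in\Theta:\hat p(\theta)>\alpha\},\qquad \hat S=\bigcap_{\theta\in\hat C}\operatorname{supp}(\beta),\tag{2.1}$$
with $\hat S=\varnothing$ if $\hat C$ is empty. If $\theta^*\in\hat C$, then $\hat S\subseteq S^*$.

With exogenous causal predictors one can test sets directly. Let $\mathbf D^S$ contain a constant, the predictors in $S$ and possibly their lags, and consider
$$H_{0,S}:\quad \mathbf Y=\mathbf D^S\eta+\boldsymbol\epsilon\ \text{ for some }\eta,\text{ with }\boldsymbol\epsilon\text{ stationary Gaussian and independent of }\mathbf D^S.$$
The estimate is then the intersection of the accepted sets.

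### 2.3 Relation to causality and discussion of assumptions

Assumption 1 holds if the structural equation of $Y$ is linear, is not intervened on, and has a stationary Gaussian error. This error may collect hidden variables that also act on $X$, as well as measurement errors, provided they are jointly stationary and Gaussian. The response may act on its own causes. The number $p$ must cover the lags of the observed variables in the structural equation, but it does not limit the memory of the error.

Gaussianity cannot simply be dropped. The following result adapts a construction of Bickel and Bühlmann (1996).

**Proposition 2.1 (no power under general linear noise).** Suppose a test has level $\alpha$ under every finite moving average of i.i.d. Bernoulli variables. Let $(\xi_t)_{t\in\mathbb Z}$ be any process and let $Q_\tau$ be the law of $(\xi_{t-\tau})_{t=1}^n$. Then
$$\frac1n\sum_{\tau=1}^nQ_\tau(\text{the test rejects})\le3e\alpha .$$

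A proof is given in Appendix A.1. The process $\xi$ may contain a change of any size at time zero.

## 3 Tests based on filtered residuals

We identify a sequence $x$ with $\hat x=\sum_tx_tz^t$, where $z=e^{-\mathrm i\omega}$, and omit the hat for filters. The symbol $\int$ means $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$.

### 3.1 Filtered residual tests

Fix an even $m<n$ and $\rho\in(0,1/8]$, and put $J=m/2$ and $r=\rho^{1/m}$. For $j=1,\dots,J$, let $\omega_j=(2j-1)\pi/m$ and
$$a_j(z)=1-2r\cos(\omega_j)z+r^2z^2,\qquad \tilde a_j(z)=r^2-2r\cos(\omega_j)z+z^2 .$$
A *key* is a vector $s\in\{-1,1\}^J$. Its Huffman filter is
$$g_s=\prod_{j:\,s_j=1}a_j\prod_{j:\,s_j=-1}\tilde a_j .$$
We have $\prod_ja_j=1+\rho z^m$, $\tilde a_j(1)=a_j(1)$, and $|\tilde a_j|=|a_j|$ on the unit circle. Hence every key satisfies
$$g_s(1)=1+\rho,\qquad |g_s|^2=\kappa:=|1+\rho z^m|^2.\tag{3.1}$$
Let $G_s$ be the matrix that maps $x\in\mathbb R^n$ to $((g_s*x)_t)_{t=m+1}^n$. Informally, changing $s_j$ delays the frequencies near $\omega_j$.

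Let $\mathbf R\in\mathbb R^n$ be a data vector and $\mathbf D$ a design matrix, possibly empty. The test has three steps.

1. Draw independent uniform keys $s^0,\dots,s^B$, independently of the data.
2. Compute $W=\Pi G_{s^0}\mathbf R$, where $\Pi$ projects onto the orthogonal complement of the columns of $G_{s^0}\mathbf D,\dots,G_{s^B}\mathbf D$.
3. Rank $T(W,s^0),\dots,T(W,s^B)$ in decreasing order, breaking ties at random. Let $\hat p_B$ be the rank of $T(W,s^0)$ divided by $B+1$.

If $\mathbf D$ is empty, we can compare with all keys. With an independent uniform variable $\upsilon$ on $[0,1]$, put
$$\hat p=2^{-J}\big(\#\{s:T(W,s)>T(W,s^0)\}+\upsilon\,\#\{s:T(W,s)=T(W,s^0)\}\big).\tag{3.2}$$

**Theorem 3.1 (exact level).** Let $\mathbf R=\mathbf D\eta+\boldsymbol\epsilon$, where $\boldsymbol\epsilon$ is stationary Gaussian and independent of $\mathbf D$. Let $T$ be any measurable statistic, which may also depend on $\mathbf D$. Then $\hat p_B$ is uniform on $\{1,\dots,B+1\}/(B+1)$. If $\mathbf D$ is empty, then $\hat p$ is uniform on $[0,1]$.

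A proof is given in Appendix A.2. If $\alpha(B+1)$ is an integer, taking $\mathbf R=\mathbf Y$ and $\mathbf D=\mathbf D^S$ gives a test that rejects with probability exactly $\alpha$ at every point of $H_{0,S}$. Taking $\mathbf R=\mathbf R(\theta)$ with an empty design gives the following.

**Corollary 3.2 (coverage without exogeneity).** Under Assumption 1, the sets (2.1) computed from (3.2) satisfy, for every statistic $T(W,s)$,
$$\mathbb P(\theta^*\in\hat C)=1-\alpha\qquad\text{and}\qquad\mathbb P(\hat S\subseteq S^*)\ge1-\alpha .$$

In particular, this provides finite-sample coverage in the lagged model of Pfister et al. (2019, Section 6).

### 3.2 Choosing test statistics

A good statistic is large when $s$ is the key that produced $W$. For change point alternatives, we correlate the signs $s_j$ with the energy of $W$ near the frequencies $\omega_j$. Define the band filters
$$h_j(z)=\frac1{2m}\sum_{k=0}^{2m-1}e^{\mathrm ik\omega_j}z^k .$$
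For each multiple $a\ge0$ of $m$ with $a+7m\le n$, let
$$Q_{a,l}=\frac{\sum_{j\in\mathcal J}s_jA_j}{(\sum_{j\in\mathcal J}A_j^2)^{1/2}},\qquad A_j=\sum_{t=a+3m+1}^{a+7m}w_t\,|(h_j*W)_t|^2,$$
with $0/0=0$. The index $l$ selects the bands and the weights:

- For $l=0$, take $\mathcal J=\{1,\dots,J\}$ and $w_t=1$. This targets changes in variance.
- For $1\le l\le\log_2J$, take $\mathcal J=\{2^{l-1}+1,\dots,2^l\}$ and $w_t=(t-a)/(7m)$. This targets changes in mean.

The combined statistic is
$$T^{\mathrm{cp}}(W,s)=\max_{a,l}\big(Q_{a,l}^2/2-l\big).$$
It is scale invariant and uses no estimate of the spectrum. Hoeffding's inequality and a union bound give
$$\hat p\le4(n/m)\exp\{-T^{\mathrm{cp}}(W,s^0)\}.\tag{3.3}$$

## 4 Detection rates

We call a test *valid* if it has level $\alpha$ under every stationary Gaussian law. The design is empty except in Theorem 4.4.

### 4.1 Signals of arbitrary shape

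For $\nu\in\mathbb R^n$, let $I=|\hat\nu|^2/(n\sigma^2)$ be its signal-to-noise ratio at each frequency.

**Theorem 4.1 (attainable significance).**

(a) If a valid test has power $\pi_1$ against $\mathcal N(\nu,\sigma^2\mathbf{Id})$, then
$$\pi_1\log(1/\alpha)\le\log2+\tfrac32\,n\int\log(1+I).$$

(b) Let $\nu$ vanish outside $\{m+1,\dots,n-m\}$, and let $\mathbf R\sim\mathcal N(\nu,\Sigma)$ with $\Sigma\preceq\sigma^2\mathbf{Id}$. For $\rho=1/8$ and $T(W,s)=\langle G_s\nu,W\rangle$, there are absolute constants $c,C>0$ with
$$\mathbb E\,\hat p\le C\exp\Big(-cm\int\min(1,I)\Big).$$

A proof is given in Appendix A.3. For $m$ proportional to $n$, the two exponents differ by at most a constant times $\log(e+\sup I)$. With a known noise law the exponent would be $\frac n2\int I$. Unknown autocorrelation therefore limits the evidence that any one frequency can supply.

### 4.2 Change point model

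We now drop knowledge of the signal. The next assumption concerns only a neighbourhood of one unknown change point, and it is needed only for power.

**Assumption 2 (local change point model).** There are a time $\tau\in[4m,n-4m]$ and jointly Gaussian processes $V^-,V^+$, each stationary, with means $\mu^\pm$ and autocovariances $\Gamma^\pm$, such that
$$\sum_{k\in\mathbb Z}(1+|k|)^{1/2}\|\Gamma^\pm(k)\|\le K$$
and
$$\sum_{\tau-4m<t\le\tau}\mathbb E\|V_t-V_t^-\|^2+\sum_{\tau<t\le\tau+4m}\mathbb E\|V_t-V_t^+\|^2\le K .$$

The second condition allows a transient after the change.

**Theorem 4.2 (detection rates, uniformly in the parameter).** Suppose Assumption 2 holds, and compute $\hat C$ with $\rho=1/8$, the statistic $T^{\mathrm{cp}}$ and one key for all $\theta$. Put $\ell=\log\{4n/(m\alpha)\}$. For every $\varepsilon>0$ there is a constant $C=C(K,d,p,\varepsilon)$ with the following property. If $m\ge\max(C,\ell^4)$, then with probability at least $1-\varepsilon$, every $\theta\in\hat C$ satisfies
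$$|v^\top(\mu^+-\mu^-)|\le\frac{C\ell}{\sqrt m},\qquad \big|v^\top\{\Gamma^+(0)-\Gamma^-(0)\}v\big|\le C\sqrt{\frac\ell m},$$
where $v$ is the unit vector in the direction of $(1,-\theta^\top)^\top$.

A proof is given in Appendix A.4. For $m$ proportional to $n$ we have $\ell=\log(1/\alpha)+O(1)$, and both rates are then optimal.

**Corollary 4.3 (lower bounds).** Let $\alpha\le1/8$, and consider independent $\mathcal N(0,1)$ variables that change at a known time. A valid test with power at least $1/2$ requires
$$|\delta|\ge\frac{\log(1/\alpha)}{30\sqrt n}\quad\text{for a mean shift }\delta,\qquad \delta\ge\sqrt{\frac{2\log(1/\alpha)}{3n}}\quad\text{for a variance increase }\delta .$$

A proof is given in Appendix A.3. When the noise is known to be independent, a mean shift of order $\sqrt{\log(1/\alpha)/n}$ in the middle of the series suffices. Not knowing the autocorrelation thus preserves the rate in $n$ but squares the dependence on $\alpha$.

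### 4.3 Alternatives for which nothing is lost

We first compare with the scaled residual test of Pfister et al. when its assumption of independent noise is true.

**Theorem 4.4 (changes in regression coefficients).** Let $\rho=1/n$, $m=o(n)$, and let $B$ be fixed. Let $(\mathbf D,\mathbf H)$ be deterministic with a fixed number of orthonormal columns, the first being constant. Suppose every other column $x$ satisfies
$$\int|\hat x|^4=o(m/\log^2n),\qquad\sum_{t\le m\text{ or }t>n-m}x_t^2\to0 .$$
Let $\mathbf R=\mathbf D\eta+\sigma(\mathbf H\gamma+\xi)$ with fixed $\gamma$ and $\xi\sim\mathcal N(0,\mathbf{Id})$. Then
$$\Big(\sqrt n\,\mathbf H^\top G_{s^b}^\top W/\|W\|\Big)_{b=0}^B\ \Longrightarrow\ (\gamma+N_0,N_1,\dots,N_B),$$
where $N_0,\dots,N_B$ are independent standard Gaussian vectors.

A proof is given in Appendix A.5. The observed and simulated scaled residuals of Pfister et al., multiplied by $\sqrt n\,\mathbf H^\top$, have the same joint limit. The two calibrations therefore have the same local power for every continuous function of these vectors without ties in the limit. This covers block-wise comparisons of slopes for centred Gaussian predictors (see Appendix A.5).

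The next result concerns shocks and short interventions. Let $\xi$ be standard Gaussian white noise on $\mathbb Z$, let $\psi\ne0$ be any square-summable filter, and let $\nu$ be a random square-summable sequence independent of $\xi$. Both $\psi$ and $\nu$ may depend on $n$.

**Theorem 4.5 (transfer of detection boundaries).** Let $\rho=1/n$, $m\le n/3$, and suppose $\int|\hat\nu|^4=o_{\mathbb P}(m/\log^2n)$. Let $\varphi_n\in\{0,1\}$ be any test of $\psi*\xi$ against $\psi*(\xi+\nu)$ that uses the times $m+1,\dots,n-m$ and whose two error probabilities tend to zero. Put
$$T(W,s)=\varphi_n\Big(\big(\textstyle\sum_{k=0}^m(g_s)_kW_{t+k}\big)_{t=m+1}^{n-m}\Big).$$
Then $\hat p\to0$ in probability under $\mathbf R=\psi*(\xi+\nu)$.

A proof is given in Appendix A.6. The test $\varphi_n$ needs to work for only one noise law, while the new test is exact under all stationary Gaussian laws.

For example, a signal of duration $k$ has $\int|\hat\nu|^4\le k\|\nu\|^4$. Hence the scan statistic keeps its sharp detection boundary (Arias-Castro et al., 2005) for bumps of length $k\le m/\log^5n$ inside the stated window.

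The bound on $\int|\hat\nu|^4$ cannot be raised to any order above $n$. Indeed, adding white noise of variance $\delta\gg n^{-1/2}$ to all $n$ values of a white series is detectable when the noise law is known. It has $\int|\hat\nu|^4=O_{\mathbb P}(n^2\delta^2)$, yet it leaves the series stationary.

## 5 Implementation

Multiplying out a filter takes $O(m^2)$ arithmetic operations. For $T^{\mathrm{cp}}$, the bound (3.3) can replace $\hat p$. No resampling is then needed, Theorem 4.2 is unchanged, and the coverage is at least $1-\alpha$. Several values of $m$ can be combined by a Bonferroni correction.

The outcome depends on the key, which must be drawn only once. Computing $\hat S$ from (2.1) requires a search over $\theta$, and we make no claim about its complexity.

## 6 Instantaneous causal effects in multivariate time series

Let $O_t=(Y_t,X_t)^\top$ be the causal solution of
$$\sum_{k=0}^p\mathsf A_kO_{t-k}=N_t+\mathbb 1\{t>\tau\}\,(0,\zeta_t^\top)^\top,\qquad t\in\mathbb Z.\tag{6.1}$$
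The first row reads $R_t(\theta^*)=N_t^0$. We assume:

- The matrix $\mathsf A(z)=\sum_k\mathsf A_kz^k$ is invertible for $|z|\le1$. Instantaneous cycles are allowed.
- The process $N$ is stationary and Gaussian, and its autocovariances satisfy $\sum_k(1+|k|)^{1/2}\|\Gamma_N(k)\|<\infty$. Its coordinates may be correlated at all lags, which represents hidden confounding.
- The interventions $\zeta_t\in\mathbb R^d$ are i.i.d. centred Gaussian and independent of $N$. Their covariance is bounded in $n$ and is at least $\delta_n\mathbf{Id}$.

Only $\tau$ and the covariance of $\zeta_t$ depend on $n$.

**Corollary 6.1 (recovery from one unknown change point).** In model (6.1), let $\Theta$ be bounded and contain $\theta^*$, let $\alpha$ be fixed, and let $m$ be proportional to $n$ with $4m\le\tau\le n-4m$. Then the procedure of Theorem 4.2 satisfies
$$\sup_{\theta\in\hat C}\|\beta-\beta^*\|^2=O_{\mathbb P}\big(1/(\delta_n\sqrt n)\big).$$
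If $\delta_n\sqrt n\to\infty$, then $\liminf_n\mathbb P(\hat S=S^*)\ge1-\alpha$.

A proof is given in Appendix A.7.

## 7 Summary

With stationary Gaussian noise, invariance can be tested exactly, with any statistic and without a model for the serial dependence. The resulting causal confidence statements allow feedback and stationary Gaussian confounding. Between long short-memory Gaussian regimes, changes at unknown times are detected at the optimal rate.

We have not optimized constants or studied the procedures by simulation. It remains open whether exact tests can close the logarithmic gap in Theorem 4.1.

# Supplementary material

## A Proofs

Write $U_s=g_s/(1+\rho z^m)$, so that $|U_s|=1$. Note that $1/2\le\kappa\le2$. The constants $c,C>0$ may change from line to line.

### A.1 Proposition 2.1

Fix a path of $\xi$. Let $R_t=\sum_{|k|<n}\xi_k\eta_{t-k}$, where the $\eta_t$ are i.i.d. Bernoulli with mean $1/(3n)$. The vector $(R_t)_{t=1}^n$ depends on $3n-2$ of these variables.

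For $\tau\in\{1,\dots,n\}$, the probability that $\eta_\tau$ is the only nonzero one among them is at least $1/(3en)$. On this event $R_t=\xi_{t-\tau}$ for all $t\le n$. The $n$ events are disjoint, so the rejection probabilities at the $n$ shifted paths sum to at most $3en\alpha$. Now integrate over $\xi$. ∎

### A.2 Theorem 3.1

Let $\boldsymbol\epsilon$ have mean $\mu$ and autocovariance $\gamma$. For a fixed key, $G_s\boldsymbol\epsilon$ is Gaussian with mean $g_s(1)\mu$. Its covariance at lag $h$ is
$$\sum_{k,l}(g_s)_k(g_s)_l\,\gamma(h-k+l).$$
This expression depends on $g_s$ only through $|g_s|^2$. By (3.1), the law of $G_s\boldsymbol\epsilon$ is the same for all $s$.

It follows that $E=G_{s^0}\boldsymbol\epsilon$ is independent of $(\mathbf D,s^0,\dots,s^B)$. Since $\Pi G_{s^0}\mathbf D=0$, we have $W=\Pi E$. Given $(E,\mathbf D)$, the keys are i.i.d. and $W$ is a symmetric function of them. Hence the values $T(W,s^b)$ are exchangeable, and the rank is uniform.

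If $\mathbf D$ is empty, $s^0$ is uniform given $W$. Then (3.2) is a randomized probability integral transform. ∎

### A.3 Theorem 4.1 and Corollary 4.3

Assume without loss of generality that $\sigma=1$.

**Part (a).** Let $\Sigma_0$ be the $n\times n$ Toeplitz matrix with spectral density $1+I$. Since $\Sigma_0\succeq\mathbf{Id}$,
$$2\,\mathrm{KL}\big(\mathcal N(\nu,\mathbf{Id})\,\|\,\mathcal N(0,\Sigma_0)\big)\le\nu^\top\Sigma_0^{-1}\nu+\log\det\Sigma_0 .$$
The first term equals
$$\sup_{x\in\mathbb R^n}\Big(2\langle x,\nu\rangle-\int|\hat x|^2(1+I)\Big)\le\int\frac{|\hat\nu|^2}{1+I}\le n\int\log(1+I).$$

For the second term, fix $\phi$ and put $\phi_k=\phi+\pi k/n$ for $0\le k<2n$. The Hermitian matrix of order $2n$ with entries
$$\frac1{2n}\sum_k\{1+I(\phi_k)\}e^{\mathrm i(t-t')\phi_k}$$
has eigenvalues $1+I(\phi_k)\ge1$. It contains $\Sigma_0$ as a principal submatrix, because $I$ is a trigonometric polynomial of degree less than $n$. Interlacing gives $\log\det\Sigma_0\le\sum_k\log\{1+I(\phi_k)\}$. Averaging over $\phi$ yields $\log\det\Sigma_0\le2n\int\log(1+I)$.

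The claim now follows from the data processing bound $\pi_1\log(1/\alpha)\le\mathrm{KL}+\log2$.

**Part (b).** Let $s$ be a fresh key and put $\Delta=(G_s-G_{s^0})\nu$. By the support condition, $G_s\nu$ is the full convolution $g_s*\nu$, so its norm does not depend on $s$. Hence $T(W,s)\ge T(W,s^0)$ holds exactly when
$$\langle\Delta,G_{s^0}(\mathbf R-\nu)\rangle\ge\|\Delta\|^2/2 .$$
Given the keys, this has probability at most $\exp(-\|\Delta\|^2/16)$.

Put $F=m\min(1,I)\le|\hat\nu|^2$, $\mathcal C=\int F$ and $f=\int FU_s\bar U_{s^0}$. Then
$$\|\Delta\|^2=\int\kappa|\hat\nu|^2|U_s-U_{s^0}|^2\ge\mathcal C-f\ge0 .$$
Since $\int F^2\le m\mathcal C$, Lemma B.1 gives $\mathbb Ef\le\frac23\mathcal C+\log8$ and $\mathbb Ee^{x(f-\mathbb Ef)}\le e^{Cx^2\mathcal C}$. For $0<x\le1/16$, we obtain
$$\mathbb E\hat p\le\mathbb Ee^{-x(\mathcal C-f)}\le8^x\exp(-x\mathcal C/3+Cx^2\mathcal C).$$
Take $x$ to be a small absolute constant. ∎

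**Corollary 4.3.** Power $1/2$ at a level $\alpha\le1/8$ requires $\mathrm{KL}\ge\frac16\log(1/\alpha)$ with respect to every null law. A mean shift has $|\hat\nu|^2\le\pi^2\delta^2/\omega^2$. Using $\int_{\mathbb R}\log(1+a^2/\omega^2)\,d\omega=2\pi a$, the proof of part (a) gives a null law with $\mathrm{KL}\le5|\delta|\sqrt n$. A variance increase has $\mathrm{KL}\le n\delta^2/4$ with respect to standard white noise. ∎

### A.4 Theorem 4.2

By (3.3), every $\theta\in\hat C$ has $T^{\mathrm{cp}}<\ell$. By scale invariance we may work with the residuals $v^\top V_t$. We use only the window $a=m(\lfloor\tau/m\rfloor-3)$ and shift time so that $a=0$. Then $3m\le\tau<4m$, and Assumption 2 covers all times $1,\dots,7m$. Write $s=s^0$.

**Step 1: decomposition and noise bounds.** For a sequence $x$, let
$$e_j(x)=\sum_{t=3m+1}^{7m}|(h_j*g_s*x)_t|^2,$$
and let $A_j(x)$ be the same sum with weights $w_t\in[0,1]$.

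We have $h_j(1)=0$, so constants do not contribute. Moreover $|h_j|^2=\mathcal F(\omega-\omega_j)$, where
$$\mathcal F(x)=\frac{\sin^2(mx)}{4m^2\sin^2(x/2)} .$$
This gives $\int|h_j|^2=1/(2m)$ and $\sum_j|h_j|^2\le1$. Therefore
$$\sum_je_j(x)\le2\|x\|^2,\qquad|A_j(x+y)-A_j(x)|\le2\sqrt{e_j(x)e_j(y)}+e_j(y).\tag{A.1}$$

Let $\chi_t=\mathbb 1\{t>\tau\}$ and $\delta=v^\top(\mu^+-\mu^-)$. Decompose
$$v^\top V_t=v^\top\mu^-+\delta\chi_t+v^\top\bar V_t+v^\top\Delta_t .$$
Here $\bar V_t$ is $V_t^--\mu^-$ up to time $\tau$ and $V_t^+-\mu^+$ afterwards, and $\mathbb E\sum_t\|\Delta_t\|^2\le K$.

The covariance matrix of $\bar V$ has norm at most $2K$. Let $n_j$ be the sum of $e_j$ over the coordinate processes of $\bar V$, so that $e_j(v^\top\bar V)\le n_j$ for all unit $v$. Given $s$, $n_j$ is a nonnegative Gaussian quadratic form with bounded mean, and hence $\mathbb En_j^2\le C$.

Fix $\mathcal J=\{L+1,\dots,2L\}$, where $L$ is a power of two chosen below. By Markov's inequality, with probability at least $1-\varepsilon/3$,
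$$\sum_{j\le J}n_j^2\le Cm,\qquad\sum_{j\in\mathcal J}n_j^2\le CL,\qquad\sum_t\|\Delta_t\|^2\le C.\tag{A.2}$$
The constants do not depend on $L$.

We will use the following fact twice. Suppose $f_j(s)=\bar f_j+\frac12\sum_is_iM_{ij}$. Since products of distinct signs are orthonormal, for any set of indices $j$,
$$\mathbb E\sum_js_jf_j=\frac12\sum_jM_{jj},\qquad\operatorname{Var}\sum_js_jf_j\le\sum_j\bar f_j^2+\sum_j\sum_iM_{ij}^2.\tag{A.3}$$

Finally, with $\mathcal P$ and $\Lambda_i$ as in Lemma B.2,
$$\mathcal P(x)\ge cm\quad\text{and}\quad\mathcal F(x)\ge c\qquad\text{for }|x|\le1/m.\tag{A.4}$$

**Step 2: the mean.** Take $w_t=t/(7m)$. The filter $k_j=h_j/(1-z)$ is a polynomial whose coefficients are partial geometric sums. Summing their squares gives
$$\int|k_j|^2=\frac1{m|1-e^{\mathrm i\omega_j}|^2}.$$
For every key, $h_j*g_s*\chi$ is supported in $\{3m+1,\dots,7m\}$. Thus
$$e_j(\chi)=\int\kappa|k_j|^2\le Cm/j^2.\tag{A.5}$$

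Apply Lemma B.2 to the finitely supported sequence obtained from $h_j*g_s*\chi$ by omitting the $i$th factor of $g_s$. Summation by parts shows that changing $s_i$ from $-1$ to $1$ changes $A_j(\chi)$ by
$$M_{ij}=-\frac1{7m}\int\Lambda_i\,\kappa\,|k_j|^2,$$
whatever the other signs are. So $A_j(\chi)$ has the form required in (A.3).

For $j\in\mathcal J$, both $\bar f_j$ and $\sum_i|M_{ij}|$ are at most $e_j(\chi)\le Cm/L^2$. On $|\omega-\omega_j|\le1/m$ we have $|1-z|\le CL/m$. Restricting the integral to this interval and using (A.4) gives $-M_{jj}\ge cm/L^2$. By Chebyshev's inequality, with probability at least $1-C/L$,
$$\Big|\sum_{j\in\mathcal J}s_jA_j(\chi)\Big|\ge cm/L .$$

Put $x=\delta^2m/L^2$. By (A.1) and (A.2), simultaneously for all unit $v$,
$$\Big|\sum_{j\in\mathcal J}s_jA_j(v^\top V)\Big|\ge cLx-CL(\sqrt x+1),\qquad\sum_{j\in\mathcal J}A_j(v^\top V)^2\le CL(x+1)^2 .$$
Hence there are $c_1,C_1$, not depending on $L$, such that $x\ge C_1$ implies $Q_{0,l}^2\ge c_1L$ for $l=\log_2(2L)$.

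Choose the smallest power of two $L$ with $C/L\le\varepsilon/3$ and $c_1L/2-\log_2(2L)\ge\ell$. Then $L\le C\ell\le Cm^{1/4}$, so $2L\le J$ for large $m$. Every $\theta\in\hat C$ must have $x<C_1$. This gives
$$\delta^2m\le C\ell^2,\tag{A.6}$$
which is the first claim.

**Step 3: the variance.** Take $w_t=1$. For a fixed unit vector $v$, let $S(v)=\sum_{j\le J}s_je_j(v^\top\bar V)$. Given $s$, this is a quadratic form of norm at most $2$ in $7m$ Gaussian variables. Its conditional variance is therefore at most $Cm$.

Let $f$ be the spectral density of $v^\top V^+$ minus that of $v^\top V^-$. It is even, satisfies $|f|\le2K$, and has Fourier coefficients $f_k=v^\top\{\Gamma^+(k)-\Gamma^-(k)\}v$.

By Lemma B.2, changing $s_i$ from $-1$ to $1$ changes $e_j(v^\top\bar V)$ by $\mathcal E_{7m}-\mathcal E_{3m}$. The first term involves only times after $4m$, and the second only times up to $3m$. Each thus lies within one regime. Hence $\mathbb E[e_j(v^\top\bar V)\mid s]$ has the form required in (A.3), with bounded $\bar f_j$ and
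$$M_{ij}=\int\Lambda_i\,\kappa\,|h_j|^2f,\qquad\sum_j|M_{ij}|\le8K .$$
It follows that $\operatorname{Var}S(v)\le Cm$ and $\mathbb ES(v)=\frac12\sum_jM_{jj}$.

To evaluate this trace, let $\Omega=\{\pm\omega_1,\dots,\pm\omega_J\}$, a grid of $m$ equally spaced angles. By symmetry, $\sum_jM_{jj}=\int(\Phi_-+\Phi_+)f$, where
$$\Phi_\pm(\omega)=\frac\kappa2\sum_{\phi\in\Omega}\mathcal P(\omega\pm\phi)\,\mathcal F(\omega-\phi)\ge0 .$$

The function $\Phi_-$ has period $2\pi/m$. Its mean $\bar\Phi$ satisfies $cm\le\bar\Phi\le m$ by (A.4). Its Fourier coefficients are bounded by $\bar\Phi$ and vanish off the multiples of $m$. Therefore
$$\Big|\int\Phi_-f-\bar\Phi f_0\Big|\le m\sum_{|k|\ge m}|f_k|\le2K\sqrt m .$$

For $\Phi_+$, we have
$$\int\mathcal P(\omega+\phi)\mathcal F(\omega-\phi)=\sum_{|k|<2m}r^{|k|}\mathcal F_ke^{2\mathrm ik\phi},\qquad0\le\mathcal F_k\le\frac1{2m}.$$
Summing over $\phi\in\Omega$ leaves only the seven values of $k$ for which $m$ divides $2k$. Hence $\int\Phi_+\le C$.

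Both $S(v)$ and $f_0$ are quadratic forms in $v$. Apply Chebyshev's inequality to the coordinate vectors and their normalized pairwise sums, and polarize. With probability at least $1-\varepsilon/3$,
$$|S(v)-\bar\Phi f_0/2|\le C\sqrt m\qquad\text{for all unit }v.\tag{A.7}$$

It remains to add $y=\delta\chi+v^\top\Delta$. For $\theta\in\hat C$, (A.5) and (A.6) give $e_j(y)\le C\ell^2/j^2+2e_j(v^\top\Delta)$. So $\sum_je_j(y)\le C\ell^2\le C\sqrt m$. By Hölder's inequality and (A.2),
$$\sum_j\sqrt{n_je_j(y)}\le C\ell\Big(\sum_jn_j^2\Big)^{1/4}\Big(\sum_jj^{-4/3}\Big)^{3/4}+C\Big(\sum_jn_j\Big)^{1/2}\le C\sqrt m .$$
By (A.1), the numerator of $Q_{0,0}$ is within $C\sqrt m$ of $S(v)$, and its denominator is at most $C\sqrt m$. With (A.7) we get $|Q_{0,0}|\ge c\sqrt m\,|f_0|-C$. Since $Q_{0,0}^2<2\ell$, the second claim follows. ∎

### A.5 Theorem 4.4

Let $x,y$ be nonconstant columns of $(\mathbf D,\mathbf H)$. The entries of $g_s*x$ omitted from $G_sx$ depend only on the first and last $m$ entries of $x$. Their norm is therefore $o(1)$, and
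$$\langle G_{s^b}x,G_{s^{b'}}y\rangle=\int\kappa\,\hat x\,\overline{\hat y}\,U_{s^b}\bar U_{s^{b'}}+o(1).$$
For $b=b'$, this is $\langle x,y\rangle+o(1)$. For $b\ne b'$, it is $o_{\mathbb P}(1)$ by Lemma B.1 with $F=\kappa\hat x\overline{\hat y}$.

Each $G_s$ maps constants to constants, and the entries of $g_s*x$ sum to zero. So the vectors $G_{s^b}x$, together with the normalized constant vector, are asymptotically orthonormal. Consequently $\Pi G_{s^b}\mathbf H=G_{s^b}\mathbf H+o_{\mathbb P}(1)$.

Now $W/\sigma=\Pi G_{s^0}\mathbf H\gamma+\Pi G_{s^0}\xi$. The Gaussian vector $G_{s^0}\xi$ is independent of the keys, and its covariance lies between $(1-\rho)^2\mathbf{Id}$ and $(1+\rho)^2\mathbf{Id}$. Thus $\|W\|^2/(n\sigma^2)\to1$ in probability. Given the keys, the vectors $\mathbf H^\top G_{s^b}^\top W/\sigma$ are jointly Gaussian, and their means and covariances converge in probability to those of the stated limit. ∎

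*Example.* Let the predictors be independent centred Gaussian vectors, independent of the noise, with covariance eigenvalues bounded away from zero and infinity. Let $(\mathbf D,\mathbf H)$ span the constant and the predictors restricted to finitely many disjoint blocks of length proportional to $n$.

Each restricted predictor $x$, divided by $\sqrt n$, has $\mathbb E|\hat x|^4\le3(\mathbb E|\hat x|^2)^2\le C$. Its expected squared norm at the ends is $O(m/n)$. Centring changes $\|\hat x\|_{L^4}$ by $O_{\mathbb P}(n^{-1/4})$, and orthonormalization uses coefficients of order $O_{\mathbb P}(1)$. So the conditions hold in probability when $m$ is of order $\sqrt n$.

### A.6 Theorem 4.5

Let $Z^s$ be the argument of $\varphi_n$ in $T(W,s)$. It is $\mathbf R$ passed through the filter $\kappa\bar U_sU_{s^0}$. For a fresh key $s$,
$$\mathbb E\hat p\le\mathbb P\{\varphi_n(Z^{s^0})=0\}+\mathbb P\{\varphi_n(Z^s)=1\}.\tag{A.8}$$

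Put $F=|\hat\nu|^2$. Choose $\varepsilon_n\to0$ such that $\int F^2\le\varepsilon_nm/\log^2n$ with probability tending to one, and condition on such a $\nu$. Then $\|\nu\|^2=\int F\le\sqrt n$ for large $n$. All bounds below are uniform over these $\nu$.

First we remove $\kappa$. For any $y$ with $\|y\|^2\le\sqrt n$, compare $\psi*\kappa*(\xi+y)$ with $\psi*(\xi+y)$ on the window. The first covariance matrix lies between $(1-\rho)^4$ and $(1+\rho)^4$ times the second. The means differ by at most $3\rho\|y\|$ in Mahalanobis norm. So the Kullback–Leibler divergence is $O\{\rho^2(n+\|y\|^2)\}=o(1)$.

Taking $y=\nu$ shows that the first term of (A.8) tends to zero.

A real filter of modulus one preserves the law of $\xi$. Hence $Z^s$ is within $o(1)$ in total variation of $\psi*(\xi+\bar U_sU_{s^0}\nu)$. Fix $s$ and average over $s^0$. The chi-squared divergence of $\xi+\bar U_sU_{s^0}\nu$ from $\xi$ satisfies
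$$1+\chi^2=\mathbb E\exp\int FU_{s^0}\bar U_{s'},$$
where $s'$ is an independent key. By Lemma B.1, the logarithm of the right side is at most
$$C\rho\int F+\Big(\frac{\log n}m\int F^2\Big)^{1/2}+\frac{C\log^2n}m\int F^2=o(1).$$
So $Z^s$ is within $o(1)$ in total variation of $\psi*\xi$, and the second term of (A.8) also tends to zero. ∎

### A.7 Corollary 6.1

Let $V^-$ and $V^+$ be built from the stationary solutions of (6.1) with the intervention always off and always on. The coefficients of $\mathsf A(z)^{-1}$ decay geometrically, so Assumption 2 holds with $K$ independent of $n$.

Fix $\theta$ and define the row vector $(x_0,x)=(1,-\beta^\top)\mathsf A_0^{-1}$. The increase in the variance of $R_t(\theta)$ between the regimes equals the variance contributed by $\zeta$. The current intervention $\zeta_t$ alone contributes at least $\delta_n\|x\|^2$.

Let $\mathsf A_0'$ consist of the last $d$ rows of $\mathsf A_0$. Then
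$$(1,-\beta^\top)=x_0(1,-\beta^{*\top})+x\mathsf A_0' .$$
The first coordinate gives $|1-x_0|\le C\|x\|$. The other coordinates then give $\|\beta-\beta^*\|\le C\|x\|$.

As $\Theta$ is bounded, Theorem 4.2 yields $\delta_n\sup_{\hat C}\|\beta-\beta^*\|^2=O_{\mathbb P}(n^{-1/2})$. If $\delta_n\sqrt n\to\infty$, then with probability tending to one every $\theta\in\hat C$ has $\operatorname{supp}(\beta)\supseteq S^*$. Together with the event $\theta^*\in\hat C$, which has probability $1-\alpha$, this gives $\hat S=S^*$. ∎

## B Auxiliary results

**Lemma B.1 (random phases).** Let $s,s'$ be independent uniform keys and put $\lambda=\log(1/\rho)$.

(a) The function $\mathbb E[U_s\bar U_{s'}]$ takes values in $[0,1]$. It is at most $4\rho/(1-\rho)^2$ outside a set of frequencies of normalized measure at most $\lambda/m$.

(b) Let $F\in L^2$ satisfy $F(-\omega)=\overline{F(\omega)}$, and put $f=\int FU_s\bar U_{s'}$. For all real $x$ and an absolute constant $C$,
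$$\log\mathbb Ee^{x(f-\mathbb Ef)}\le\frac{Cx^2\lambda^2}m\int|F|^2 .$$

*Proof.* (a) The expectation equals $|\mathbb Eg_s|^2/\kappa$. The numbers $\cos\omega_j$ are the zeros of the Chebyshev polynomial $\mathsf T_J$. Therefore
$$|\mathbb Eg_s|=\prod_j\big|(1+r^2)\cos\omega-2r\cos\omega_j\big|=2\sqrt\rho\,\big|\mathsf T_J\big(\cosh(\lambda/m)\cos\omega\big)\big| .$$
This is at most $2\sqrt\rho$ unless $|\sin\omega|<\tanh(\lambda/m)$. That set has normalized measure at most $\lambda/m$.

(b) Let $u_j=\tilde a_j/a_j$. Partial fractions give
$$u_j-1=-(1-r^2)\,\frac{1-z^2}{1-r^2z^2}\sum_{k\in\mathbb Z}r^{|k|}e^{\mathrm ik\omega_j}z^{|k|}.$$
The fraction has modulus at most $2$. For $H\in L^2$, put $H_k=\int Hz^k(1-z^2)/(1-r^2z^2)$, so that $\sum_{k\ge0}|H_k|^2\le4\int|H|^2$.

Apply the discrete Parseval identity on the $m$ angles $\pm\omega_j$. This gives
$$\sum_j\Big|\int H(u_j-1)\Big|^2\le(1-r^2)^2\,m\sum_{l=0}^{m-1}\Big(\sum_{k\equiv l\ (\mathrm{mod}\ m)}r^{|k|}|H_{|k|}|\Big)^2\le\frac{C\lambda^2}m\int|H|^2.\tag{B.1}$$
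The last step uses the Cauchy–Schwarz inequality, $\sum_{k\equiv l}r^{2|k|}\le2/(1-\rho^2)$ and $1-r^2\le2\lambda/m$.

Flipping $s_j$ or $s_j'$ multiplies $U_s\bar U_{s'}$ by $u_j$ or $\bar u_j$. Apply (B.1) to $H=FU_s\bar U_{s'}$ and to its conjugate. At every $(s,s')$, the squared changes of $f$ under the $2J$ single flips sum to at most $v=C\lambda^2m^{-1}\int|F|^2$.

A function of independent uniform signs with this property satisfies $\log\mathbb Ee^{x(f-\mathbb Ef)}\le x^2v$. This is Herbst's argument for the logarithmic Sobolev inequality on the cube (Boucheron et al., 2013, Sections 5.1–5.2). ∎

**Lemma B.2 (energy identity).** Let
$$\mathcal P(x)=\frac{1-r^2}{|1-re^{\mathrm ix}|^2},\qquad\Lambda_i(\omega)=\mathcal P(\omega-\omega_i)+\mathcal P(\omega+\omega_i).$$
Then $\int\Lambda_i=2$ and $\sum_i\Lambda_i\le2m$. For every complex sequence $y$,
$$|(a_i*y)_t|^2-|(\tilde a_i*y)_t|^2=\mathcal E_t-\mathcal E_{t-1},$$
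where
$$\mathcal E_t=(1-r^2)\big\{(1+r^2)(|y_t|^2+|y_{t-1}|^2)-4r\cos(\omega_i)\operatorname{Re}(y_t\bar y_{t-1})\big\}.$$
If $y$ has finite support, then $\sum_t\mathcal E_t=\int\Lambda_i|a_i|^2|\hat y|^2$. If $y_{t-1},y_t$ are consecutive values of a centred stationary process with spectral density $f_y$, then $\mathbb E\mathcal E_t=\int\Lambda_i|a_i|^2f_y$.

*Proof.* We have $\mathcal P(x)=\sum_kr^{|k|}e^{\mathrm ikx}$. This gives $\int\Lambda_i=2$ and $\sum_i\Lambda_i\le m(1+\rho)/(1-\rho)\le2m$. The identity follows by expanding both squares. The last two claims follow from
$$\Lambda_i|a_i|^2=(1-r^2)\{2(1+r^2)-4r\cos\omega_i\cos\omega\}.\qquad∎$$
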